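\documentclass{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}

\title{On Miller's formula for the singularity probability of random circulant Bernoulli matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short elementary proof is given of Miller's asymptotic formula for the singularity probability of an $n\times n$ circulant $0/1$ Bernoulli matrix with any fixed parameter $q\in(0,1)$. The proof also shows that the relative error in the formula is $O(n^{-1/2})$, and this order is attained when $4\mid n$.
\end{abstract}

\section{Introduction}

Circulant matrices are among the most tractable structured random matrices, because their eigenvalues are the discrete Fourier coefficients of the first row. When the entries are integers, singularity is an arithmetic event: a certain sum of roots of unity has to vanish.

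For comparison, consider an $n\times n$ matrix whose entries are all independent and uniform on two values. Koml\'os \cite{komlos} proved, for $0/1$ entries, that the singularity probability tends to zero. For $\pm1$ entries, Kahn, Koml\'os and Szemer\'edi \cite{kks} obtained exponential decay, and Tikhomirov \cite{tikhomirov} found the rate $(\frac12+o(1))^n$. Circulant matrices behave much less regularly. Meckes \cite[Theorem 6]{meckes} showed that a uniformly random circulant sign matrix is singular with probability of order $n^{-1/2}$ when $n$ is even, and noted that the probability is only $2^{1-n}$ when $n$ is an odd prime. He asked how the answer depends on the factorization of $n$.

This question was settled by Miller \cite{miller}. Write $P_q(n)$ for the probability that an $n\times n$ circulant matrix is singular when the entries of its first row are independent, equal to $1$ with probability $q$ and to $0$ otherwise. Put $\phi_q(k,m)=\binom mk q^k(1-q)^{m-k}$. The following is \cite[Theorem 1]{miller}, and our aim is to give it a simpler proof.

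\begin{thm}[Miller]
\label{thm:main}
Fix $q\in(0,1)$, and let $p=p(n)$ be the least prime factor of $n$. As $n\to\infty$,
\[
P_q(n)\sim\sum_{k=0}^{n/p}\phi_q(k,n/p)^p .
\]
\end{thm}

The sum equals $P_q(p,n)$, where $P_q(d,n)$ denotes the probability that the eigenvalue belonging to a primitive $d$th root of unity is zero. One therefore has to show that the divisors $d>p$ of $n$ contribute a negligible amount, although $p$ may be as large as $\sqrt n$ and $d$ may be very close to $p$. Miller's proof, the only earlier one known to us, estimates $P_q(d,n)$ from above and $P_q(p,n)$ from below. It uses the de Moivre--Laplace theorem with two different error terms, Gaussian asymptotics for sums of powers of $\phi_q$, the divisor bound, and a partition of the divisors into four classes.

We compare the two probabilities directly. With $M(m)=\max_k\phi_q(k,m)$ and $\varphi$ denoting Euler's function, we show that
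\begin{equation}
\label{eq:key}
\frac{P_q(d,n)}{P_q(p,n)}\le\Bigl(\frac dp\Bigr)^{p-1}M(n/d)^{\varphi(d)-p+1}
\end{equation}
for every $n\ge2$ and every divisor $d>1$ of $n$. This takes one application of the inequality of arithmetic and geometric means and one of Jensen's inequality. The sum of the right-hand side over $d>p$ is then bounded by two convergent series. Thus the proof of Theorem \ref{thm:main} never estimates the main term, and it needs neither a limit theorem nor a bound on the number of divisors. With a few more lines it also gives the rate of convergence, which is not determined in \cite{miller}.

\begin{cor}
\label{cor:rate}
Fix $q\in(0,1)$, and let $p$ be the least prime factor of $n$. As $n\to\infty$,
\[
P_q(n)=\bigl(1+O(n^{-1/2})\bigr)\sum_{k=0}^{n/p}\phi_q(k,n/p)^p ,
\]
with an implied constant depending only on $q$. Along the multiples of $4$, the relative error has exact order $n^{-1/2}$.
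\end{cor}

Several ingredients are borrowed. The union bound over divisors, and the use of a dimension count over $\Q$ to bound $P_q(d,n)$, appear in \cite{meckes}. From \cite{miller} we take the notation, the formula for $P_q(p,n)$, the use of $(d/p)^p\le e^{d-p}$ for primes $d$ near $p$, and the grouping of entries by residue classes; for the last device see also \cite{ow}. Proposition \ref{prop:root} below sharpens the bound $P_q(d,n)\le M(n/d)^{\varphi(d)}$ of \cite[Proposition 1]{miller}, and Proposition \ref{prop:monotone} rests on a classical identity for Bernstein polynomials. Our contribution is the comparison \eqref{eq:key}. No result from these papers is assumed.

Section \ref{sec:prelim} sets up the union bound. Section \ref{sec:bound} bounds $P_q(d,n)$ by a sum of powers of binomial probabilities, and Section \ref{sec:sums} compares such sums with one another. Section \ref{sec:main} contains the proofs of Theorem \ref{thm:main} and Corollary \ref{cor:rate}, followed by the version for sign matrices.

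\section{Preliminaries}
\label{sec:prelim}

Throughout, $q\in(0,1)$ is fixed, $n\ge2$, and $p$ is the least prime factor of $n$. Implied constants depend only on $q$. We set $\phi_q(k,m)=0$ for integers $k$ outside $[0,m]$, and write
\[
A_r(m)=\sum_{k\in\Z}\phi_q(k,m)^r .
\]

Let $c_0,\dots,c_{n-1}\in\{0,1\}$ be the first row of the random matrix, let $f(x)=\sum_j c_jx^j$, and let $\zeta_d=e^{2\pi i/d}$. For $d\mid n$ put $P_q(d,n)=\Prob[f(\zeta_d)=0]$. The eigenvalues of the matrix are the values of $f$ at the $n$th roots of unity. Recall that the primitive $d$th roots of unity are conjugate over $\Q$ and have degree $\varphi(d)$. Hence the matrix is singular exactly when $f(\zeta_d)=0$ for some $d\mid n$. The divisor $d=1$ can be left out, since $f(1)=0$ forces $f=0$. Consequently
\begin{equation}
\label{eq:union}
0\le\frac{P_q(n)}{P_q(p,n)}-1\le\sum_{d\mid n,\ d>p}R_d,
\qquad\text{where } R_d=\frac{P_q(d,n)}{P_q(p,n)} .
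\end{equation}

We also need a crude bound on $\varphi$. If $d$ has $w$ distinct prime factors, then $w\le\log_2d$ and the $j$th smallest of them is at least $j+1$. So
\begin{equation}
\label{eq:totient}
\varphi(d)\ge d\prod_{j=1}^{w}\frac{j}{j+1}\ge\frac{d}{1+\log_2 d}.
\end{equation}

\section{A bound on $P_q(d,n)$}
\label{sec:bound}

The idea of this section is to condition until exactly one linear relation among the roots of unity is left, namely that the vertices of a regular polygon sum to zero. The resulting bound has the same shape as the main term.

\begin{prop}
\label{prop:root}
For every divisor $d>1$ of $n$,
\[
P_q(d,n)\le M(n/d)^{\varphi(d)-p+1}A_p(n/d).
\]
For $d=p$ equality holds, that is, $P_q(p,n)=A_p(n/p)$.
\end{prop}

\begin{proof}
Let $m=n/d$. Collecting the $c_j$ according to $j$ modulo $d$ gives
\[
f(\zeta_d)=\sum_{\omega^d=1}s_\omega\,\omega ,
\]
where the $s_\omega$ are independent and $\Prob[s_\omega=k]=\phi_q(k,m)$.

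Take a prime $r\mid d$, so that $r\ge p$, and let $U$ be the set of all $r$th roots of unity. Its span over $\Q$ has dimension $r-1$. Choose a set $V$ of $\varphi(d)-r+1$ further $d$th roots of unity such that $U\cup V$ spans $\Q(\zeta_d)$. Since $|U\cup V|=\varphi(d)+1$, every rational linear relation on $U\cup V$ is a multiple of $\sum_{\omega\in U}\omega=0$.

Condition on the $s_\omega$ with $\omega\notin U\cup V$, and regard $f(\zeta_d)=0$ as an equation in the remaining $s_\omega$. If it has no integer solution, its conditional probability is zero. If $(a_\omega)$ is one integer solution, then the integer solutions are exactly
\[
s_\omega=a_\omega\quad(\omega\in V),\qquad s_\omega=a_\omega+k\quad(\omega\in U),
\]
with $k\in\Z$. The conditional probability is then
\[
\prod_{\omega\in V}\phi_q(a_\omega,m)\cdot\sum_{k\in\Z}\prod_{\omega\in U}\phi_q(a_\omega+k,m).
\]
By the inequality of arithmetic and geometric means, this is at most
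\[
M(m)^{|V|}\sum_{k\in\Z}\frac1r\sum_{\omega\in U}\phi_q(a_\omega+k,m)^r=M(m)^{\varphi(d)-r+1}A_r(m).
\]
As $A_r(m)\le M(m)^{r-p}A_p(m)$, the bound follows.

When $d=p$, the set $V$ is empty, there is nothing to condition on, and we may take all $a_\omega=0$. The probability is then exactly $A_p(m)$.
\end{proof}

\section{Comparison of sums of powers of $\phi_q(k,m)$}
\label{sec:sums}

To reach \eqref{eq:key}, it remains to pass from $A_p(n/d)$ to $A_p(n/p)$.

\begin{prop}
\label{prop:monotone}
The sequence $(m+1)^{p-1}A_p(m)$ is nondecreasing in $m$. In particular, $A_p(a)\le(b/a)^{p-1}A_p(b)$ for all integers $1\le a\le b$.
\end{prop}

\begin{proof}
Put $g_m(k)=(m+1)\phi_q(k,m)$. For $0\le k\le m$ we have
\begin{equation}
\label{eq:elevation}
g_m(k)=\frac{k+1}{m+2}\,g_{m+1}(k+1)+\frac{m+1-k}{m+2}\,g_{m+1}(k),
\end{equation}
because the two terms on the right equal $q\,g_m(k)$ and $(1-q)g_m(k)$. The weights add up to $1$. Apply Jensen's inequality for $x\mapsto x^p$ and sum over $k$. Each $g_{m+1}(j)^p$ with $0\le j\le m+1$ receives the total weight $\frac{j}{m+2}+\frac{m+1-j}{m+2}$, so
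\[
\sum_{k=0}^{m}g_m(k)^p\le\frac{m+1}{m+2}\sum_{j=0}^{m+1}g_{m+1}(j)^p .
\]
Dividing by $m+1$ gives the first assertion. The second follows since $\frac{b+1}{a+1}\le\frac ba$.
\end{proof}

Identity \eqref{eq:elevation} is the degree elevation formula for Bernstein polynomials \cite{farouki}. It also expresses a well-known martingale property of P\'olya's urn \cite[Exercise E10.1]{williams}, and $(m+1)^{p-1}A_p(m)$ is the $p$th moment of that martingale.

About $M(m)$ we need only the following standard bounds. Put $\rho=\max\{q,1-q\}<1$ and $C=(q(1-q))^{-1/2}$; the value of $C$ plays no role.

\begin{lem}
\label{lem:max}
For all $m\ge1$, we have $M(m)\le\rho$ and $M(m)\le C/\sqrt m$.
\end{lem}

\begin{proof}
For the first bound, condition on all but one of the $m$ Bernoulli trials. For the second, use $|1-q+qe^{i\theta}|^2=1-4q(1-q)\sin^2(\theta/2)$ and $|\sin(\theta/2)|\ge|\theta|/\pi$ for $|\theta|\le\pi$. Fourier inversion gives
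\[
\phi_q(k,m)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2q(1-q)m\theta^2/\pi^2}\,d\theta\le\sqrt{\frac{\pi}{8q(1-q)m}}\le\frac{C}{\sqrt m}.\qedhere
\]
\end{proof}

\section{Main theorem}
\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:root} identifies the sum in the theorem with $P_q(p,n)$, so it suffices to show that the sum in \eqref{eq:union} tends to zero. Propositions \ref{prop:root} and \ref{prop:monotone}, the latter with $a=n/d$ and $b=n/p$, give \eqref{eq:key}:
\[
R_d\le(d/p)^{p-1}M(n/d)^{\varphi(d)-p+1}.
\]

A divisor $d$ with $p<d<p^2$ is prime. Hence $pd\mid n$, so that $n\ge pd>d^{3/2}$ and $d/n<n^{-1/3}$. Since $(d/p)^{p}\le e^{d-p}$, Lemma \ref{lem:max} gives
\begin{equation}
\label{eq:small}
R_d\le\bigl(eC\sqrt{d/n}\,\bigr)^{d-p}\le\bigl(eCn^{-1/6}\bigr)^{d-p}.
\end{equation}
Summing a geometric series, we see that these divisors contribute $O(n^{-1/6})$.

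For a divisor $d\ge p^2$ we have $p\le\sqrt d$. Also $\varphi(d)\ge p$, since $1,\dots,p-1$ and $d-1$ are coprime to $d$. Bounding one factor $M(n/d)$ by $C\sqrt{d/n}$ and the others by $\rho$, we get
\[
R_d\le d^{\,p-1}\rho^{\varphi(d)-p}\,C\sqrt{d/n}\le\frac{C}{\sqrt n}\,(d/\rho)^{\sqrt d}\rho^{\varphi(d)} .
\]
The series $\sum_{d\ge1}(d/\rho)^{\sqrt d}\rho^{\varphi(d)}$ depends only on $q$, and it converges because by \eqref{eq:totient} its terms are eventually below $e^{-\sqrt d}$. These divisors therefore contribute $O(n^{-1/2})$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
For the upper bound, only the primes $d$ with $p<d<p^2$ need a second look. By \eqref{eq:small}, those with $d\ge p+3$ contribute $O(n^{-1/2})$ in total. If $d=p+2$, then $n\ge pd\ge d^2/2$, so $R_d\le e^2C^2d/n=O(n^{-1/2})$. If $d=p+1$, then $d=3$ and $R_d\le eC\sqrt{3/n}$.

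For the lower bound, Chebyshev's inequality shows that the integers $k$ with $|k-mq|\le\sqrt m$ carry at least $\frac34$ of the mass of $\phi_q(\cdot,m)$. There are at most $3\sqrt m$ of them, so the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:lower}
A_2(m)\ge\frac{3}{16\sqrt m}\qquad(m\ge1).
\end{equation}
Now let $n=4m$, and let $s_\omega$ be as in the proof of Proposition \ref{prop:root} with $d=4$. On the event $s_1=s_{-1}\ne s_i=s_{-i}$ we have $f(i)=0$ and $f(-1)\ne0$. Hence
\[
P_q(n)-P_q(2,n)\ge A_2(m)^2-A_4(m)\ge\frac{9}{256\,m}-M(m)^3 .
\]
Since $M(m)^3=O(n^{-3/2})$ and $P_q(2,n)\le M(n/2)=O(n^{-1/2})$, the relative error is at least a positive constant times $n^{-1/2}$ for large $m$.
\end{proof}

For completeness, we recover Miller's result for sign matrices \cite[Corollary 2]{miller}, by essentially the deduction given there. Let $P_q^+(n)$ be the singularity probability of the circulant matrix with first row $(2c_j-1)_{j=0}^{n-1}$.

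\begin{cor}[Miller]
Fix $q\in(0,1)$. If $q\ne\frac12$, then $P_q^+(n)\sim P_q(n)$ as $n\to\infty$. If $q=\frac12$, the same holds along odd $n$, while $P_q^+(n)\sim2\sqrt{2/(\pi n)}$ along even $n$.
\end{cor}

\begin{proof}
The sign matrix has the eigenvalue $2f(\omega)$ at each $n$th root of unity $\omega\ne1$, and its remaining eigenvalue is $2f(1)-n$. So $P_q^+(n)=\Prob[S\cup E]$, where $S$ is the event that the $0/1$ matrix is singular and $E=\{f(1)=n/2\}$. For odd $n$ the event $E$ is empty.

Let $n$ be even. If $q\ne\frac12$, then $\Prob[E]\le(4q(1-q))^{n/2}$, which is $o(P_q(n))$ by \eqref{eq:lower}. If $q=\frac12$, then Vandermonde's identity and Wallis's formula give
\[
P_q(2,n)=2^{-n}\binom{n}{n/2}=\Prob[E]\sim\sqrt{\frac{2}{\pi n}} .
\]
When $E$ occurs and $f(-1)=0$, the sums of the $c_j$ over even $j$ and over odd $j$ both equal $n/4$. By Lemma \ref{lem:max} and Theorem \ref{thm:main},
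\[
\Prob[S\cap E]\le M(n/2)^2+P_q(n)-P_q(2,n)=o(n^{-1/2}).
\]
Therefore $\Prob[S\cup E]\sim2\,\Prob[E]$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{farouki}
\textsc{R.~T. Farouki}, \emph{The Bernstein polynomial basis: a centennial retrospective}, Computer Aided Geometric Design, 29 (2012), pp.~379--419.

\bibitem{kks}
\textsc{J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi}, \emph{On the probability that a random $\pm1$-matrix is singular}, Journal of the American Mathematical Society, 8 (1995), pp.~223--240.

\bibitem{komlos}
\textsc{J.~Koml\'os}, \emph{On the determinant of $(0,1)$ matrices}, Studia Scientiarum Mathematicarum Hungarica, 2 (1967), pp.~7--21.

\bibitem{meckes}
\textsc{M.~W. Meckes}, \emph{Some results on random circulant matrices}, in High Dimensional Probability V: The Luminy Volume, IMS Collections, vol.~5, 2009, pp.~213--223; arXiv:0902.2472.

\bibitem{miller}
\textsc{N.~Miller}, \emph{On the singularity probability of random circulant Bernoulli matrices}, arXiv:2411.17577, 2024.

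\bibitem{ow}
\textsc{S.~O'Rourke and P.~M. Wood}, \emph{Low-degree factors of random polynomials}, arXiv:1608.01938, 2016.

\bibitem{tikhomirov}
\textsc{K.~Tikhomirov}, \emph{Singularity of random Bernoulli matrices}, Annals of Mathematics, 191 (2020), pp.~593--634.

\bibitem{williams}
\textsc{D.~Williams}, \emph{Probability with Martingales}, Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
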